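# Multilevel Bottleneck and Linear Programs with Three Equality Constraints and Arbitrarily Many Levels Require Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilevel programming problem is considered in which $n$ nonnegative variables are tied by $m$ linear equations and ties are broken in favour of the higher levels. Each level minimizes a function of its own and the lower levels' variables, and these functions are either all bottleneck or all linear. With two levels and fixed $m$, a search of the extreme points solves the problem in polynomial time. It is shown that, when the number of levels is part of the input, three equations make the problem complete for alternating exponential time with polynomially many alternations, for either kind of objective. The problem therefore requires exponential time, without any unproved hypothesis, although its polytope has only $O(n^3)$ extreme points. For bottleneck objectives three is the exact threshold, since with two equations the problem lies in $\mathrm{P}^{\mathrm{NP}}$.

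## 1. INTRODUCTION

In a multilevel program several decision makers act in turn under common constraints, each anticipating the reactions of those who follow. The linear model goes back to Candler and Townsley [5]. For two levels an optimal solution is found among the extreme points of the constraint polytope, and the $k$th best algorithm of Bialas and Karwan [3] examines these points in order.

The bottleneck function of Hammer [9] measures a plan by the longest time taken by any activity that it uses. Mathur and Puri [11] introduced bilevel programs with such objectives. They proved that the optimum is again attained at an extreme point, tested each extreme point by one linear program, and asked for methods more efficient than ranking.

Much is known about the complexity of the linear model. The bilevel problem is NP-complete [1, 4, 10], even with one leader variable [15]. Jeroslow [10] proved that the problem with $k$ levels is $\Sigma^p_{k-1}$-hard. Sugishita and Carvalho [16] proved the matching upper bound for fixed $k$. They left open the complexity for unbounded $k$, and in particular whether the problem then lies in PSPACE.

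In all these hardness proofs the number of constraints grows with the instance. When there are only $m$ equations in $n$ nonnegative variables, there are $O(n^m)$ extreme points, so for fixed $m$ the results of [3] and [11] solve the bilevel problem in polynomial time. The question taken up here is whether few constraints also help in a taller hierarchy. For instance, let a chain of agencies draw in turn on fixed stocks of money, labour and fuel, each passing the remainder to the next. All that an agency needs to know about its predecessors is then a vector of three numbers.

It is proved that this case is already as hard as the general one. Let AEXP(poly) be the class of problems decided by alternating Turing machines in exponential time with polynomially many alternations. It contains NEXP. With an unrestricted number of levels and optimistic tie-breaking, the problem with three equations is AEXP(poly)-complete, both for bottleneck and for linear objectives. Hence:

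- no algorithm solves it in polynomial time, whether or not P = NP;
- it is not in PSPACE unless PSPACE = NEXP, which answers the question of [16] already for three equations.

For bottleneck objectives that depend only on a level's own and lower variables, the problem with two equations lies in $\mathrm{P}^{\mathrm{NP}}$, a strictly smaller class.

The class AEXP(poly) is known from the theory of real addition, studied by Fischer and Rabin [7] and Berman [2], and Berman's theorem supplies the upper bound. The lower bound needs a different method, since three equations leave no room to store the variables of a logical formula. The remaining stock is viewed instead as a point of the projective plane. A few levels can make a plane set cast a shadow on other sets, and suitably placed shadows subtract and multiply sets of real numbers.

Arithmetic by pencils of lines is due to von Staudt, and it was used to force doubly exponential coordinates by Goodman et al. [8]. Computation with light rays, in a different model, appears in Reif et al. [13]. The intermediate problem used below is a real analogue of the circuits over sets of integers of McKenzie and Wagner [12], who proved NEXP-completeness for union, intersection, sum and product.

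Section 2 defines the problem. Section 3 gives the upper bounds and the two building blocks of the construction. Section 4 treats circuits over sets, and Section 5 contains the reduction and the main theorem.

## 2. DETAILS OF THE PROBLEM

There are $k$ levels. Level $l$ controls a vector $X_l$, and level 1 is the leader. The constraint set is

$$S=\{(X_1,\dots,X_k)\ge 0 : A_1X_1+\dots+A_kX_k=b\},$$

with $m$ equations, $n$ variables and rational data. The column of the variable $x_j$ is denoted by $a_j$. There are no other constraints, and in particular no separate upper bounds.

Level $l$ minimizes $F_l(X_l,\dots,X_k)$. In the *bottleneck type*

$$F_l=\max\{t_{lj}: x_j>0\},\qquad t_{lj}\ge 0,$$

where an empty maximum is 0. In the *linear type* $F_l=\sum_j t_{lj}x_j$, with coefficients of either sign. In both, $j$ runs over the variables of levels $l,\dots,k$.

The part $r$ of $b$ that is left to level $l$ is called its *residual*. The sets $R_l(r)$ of *responses* are defined from below. The set $R_{k+1}(r)$ consists of the empty vector if $r=0$ and is empty otherwise, and

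$$R_l(r)=\arg\min\{F_l(X_l,Y): X_l\ge0,\ Y\in R_{l+1}(r-A_lX_l)\}.$$

The problem is

$$\text{Min}\ \{F_1(X_1,Y): X_1\ge 0,\ Y\in R_2(b-A_1X_1)\}. \tag{P1}$$

Its decision version asks whether some feasible solution has value at most a given number. The length of the input is denoted by $N$.

**Some Remarks and Observations**

(a) A level may choose freely among the responses of the levels below it. This is the usual optimistic convention, which is also that of [11].

(b) Omitting the higher variables from $F_l$ is no restriction in the linear type. In the bottleneck type it corresponds to assumption (ii) of [11], under which the leader's variables affect only the feasibility of the follower's problem.

(c) A list of levels without a right-hand side will be called a *hierarchy*. Placing a new level on top of a hierarchy does not change the responses of the old levels.

(d) In both types $R_l(\theta r)=\theta R_l(r)$ for $\theta>0$. For $m=3$, nonzero vectors of $\mathbb R^3_+$ are therefore identified with their positive multiples and called *points*. The vector $(x,y,1)$ is the point $(x,y)$ of the nonnegative quadrant, and $(x,y,0)$ is the point at infinity in the direction $(x,y)$.

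(e) For distinct finite points $p$ and $a$, the set $p+\mathbb R_+a$ is the half-open segment $[p,a)$. If $a$ is at infinity, it is the ray from $p$ in the direction $a$. The unit vectors are written $e_1,e_2,e_3$, and $|r|=r_1+r_2+r_3$.

**Assumptions**

As in [11], $S$ is regular, that is, nonempty and bounded. The number $k$ is part of the input. Completeness refers to polynomial-time many-one reductions.

## 3. SOME RESULTS

The first result rests on the theorem of Berman [2], building on Ferrante and Rackoff [6], that the first-order theory of $(\mathbb R,+,<,0,1)$ belongs to AEXP(poly).

**Theorem 1.** *For either type and any number of equations, the decision version of (P1) belongs to* AEXP(poly).

**Proof.** Write $X'\prec_l X$ if the two vectors agree on levels $1,\dots,l-1$ and $F_l(X')<F_l(X)$. Put $S_{k+1}=S$, and let $S_l$ consist of those $X\in S_{l+1}$ for which no $X'\in S_{l+1}$ satisfies $X'\prec_lX$. Then $S_2$ is the feasible set of (P1). Membership in $S$, the relations $\prec_l$ and the bound on $F_1$ have formulas of polynomial length, integer multiples being expressed by repeated doubling.

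For $u\in\{0,1\}$, let $\varphi_l(X,u)$ say that $u$ is the truth value of $X\in S_l$. Call a pair $\xi=(X',u')$ *relevant* if either $X'=X$ and $u'=u$, or $X'\prec_lX$ and $u'=1-u$. Then $\varphi_l(X,1)$ says that all relevant pairs satisfy $\varphi_{l+1}$, and $\varphi_l(X,0)$ says that some relevant pair does. Hence $\varphi_l(X,u)$ is equivalent to

$$\exists\text{ relevant }\xi_0\ \ \forall\text{ relevant }\xi\ \ \big[(u=1\text{ or }\xi=\xi_0)\Rightarrow\varphi_{l+1}(\xi)\big].$$

Since $\varphi_{l+1}$ occurs only once, the whole question becomes a sentence of polynomial length, and Berman's theorem applies. ∎

With two equations the bottleneck problem is much easier.

**Theorem 2.** *For the bottleneck type with $m\le2$, the decision version of (P1) belongs to* $\mathrm{P}^{\mathrm{NP}}$.

**Proof.** Take $m=2$, adding a zero row if necessary. As $S$ is regular, the columns are nonzero and generate a pointed cone. Divide this cone into $O(n)$ *cells*: the origin, the open rays through the columns, and the open sectors between consecutive rays.

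For a column $a$, the cells met by $r-\lambda a$, $\lambda>0$, depend only on the cell of $r$. If $r=0$, there are none. If $r$ is on the ray of $a$, they are that ray and the origin. Otherwise they are the cells beyond $r$ as seen from $a$, together with the cell of $r$ if it is a sector.

Let $(X_l,\dots,X_k)\ge0$ exhaust the residual $r$. Its *pattern* records which variables are positive, and the cell of the residual left after each variable. By the preceding paragraph, the patterns that occur depend only on the cell $C$ of $r$, and a proposed pattern can be checked step by step in polynomial time.

All objective values depend only on the pattern. Downward induction on $l$ therefore gives two facts. First, the optimal value of level $l$ at $r$ is a number $\tau_l(C)$, infinite in case of infeasibility. Second, a vector exhausting $r$ lies in $R_l(r)$ if and only if $F_j\le\tau_j(C_j)$ for all $j\ge l$, where $C_j$ is the cell of the residual of level $j$.

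Once the numbers $\tau_j$ are known for $j>l$, the question whether $\tau_l(C)\le t$ is in NP, with a pattern as certificate. There are $k$ levels, $O(n)$ cells and at most $n+1$ candidates for $t$ at each level, so polynomially many such questions solve (P1). ∎

From now on $m=3$, and all columns are nonzero vectors of $\mathbb R^3_+$. Let each variable of a hierarchy be given one of the colours $0,1,2,\dots$. The hierarchy is called *coloured* if

1. every level has a response to every $r\in\mathbb R_+^3$, and
2. for each point $r$ there is a colour $c$ such that, in every response of the top level to $r$, all positive variables have colour $c$.

This colour is called the colour of $r$, and $C_c$ is the set of points of colour $c$. A coloured hierarchy remains coloured if one of its colours is renamed 0.

New levels will be added in pairs. The lower level of a pair, the *mover*, has one variable $\lambda$. The upper level, the *supervisor*, has one variable $\mu$ with the same column. The supervisor serves to keep the mover still when the mover is indifferent. The next theorem lets one colour cast a shadow.

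**Theorem 3.** *Consider a coloured hierarchy of either type, a colour $c\ne0$ and a point $a$ of colour 0. Let $\ell$ be a linear form with $\ell(a)=0$ and $\ell(r)\ge|r|$ on $C_c$. By adding at most four levels, each with one variable and column $a$, one obtains a coloured hierarchy of the same type in which the points of $C_c+\mathbb R_+a$ have colour $c$ and all other points keep their colours.*

**Proof.** Add a mover and a supervisor with column $a$, and give both variables colour $c$.

*Bottleneck type.* The mover assigns time 1 to the old variables whose colour is not $c$, and time 0 to the rest and to $\lambda$. The supervisor assigns time 2 to $\mu$, time 1 to $\lambda$ and time 0 to the rest. The supervisor therefore always takes $\mu=0$.

The mover's value is 0 exactly when $r-\lambda a\in C_c\cup\{0\}$. If such a $\lambda$ exists, all the mover's responses use only colour $c$. If none exists, all feasible $\lambda$ are optimal, the supervisor selects $\lambda=0$, and $r$ keeps its colour. Thus, even when $C_c$ is empty,

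$$\text{the pair gives colour } c \text{ to } a \text{ and to } C_c+\mathbb R_+a,\text{ and has }\mu=\lambda=0\text{ at all other points.} \tag{1}$$

Now apply (1) to the same point $a$ and an unused colour, and rename that colour 0. This restores the colour of $a$ and changes nothing else.

*Linear type.* Let $\rho=\sum x_ja_j$, summed over the old variables of colour $c$. In a response of the old hierarchy to $r'$, one has $\rho=r'$ if $r'\in C_c$, and $\rho=0$ otherwise. The mover minimizes $-\ell(\rho)$, and the supervisor minimizes

$$(2\mu+\lambda)|a|+|\rho|-\ell(\rho). \tag{2}$$

At residual $r$, the mover's value is $-\ell(r)<0$ for every $\lambda$ with $r-\lambda a\in C_c$, and is 0 for every other feasible $\lambda$. So the mover reaches $C_c$ whenever it can, and is indifferent otherwise.

If $r\notin C_c+\mathbb R_+a$, then $\rho=0$ for all $\mu$ and $\lambda$, and (2) is minimized only by $\mu=\lambda=0$.

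Now let $r=r'+\lambda_0a$ with $r'\in C_c$ and $\lambda_0\ge0$. If the supervisor's choice leaves $C_c$ within reach, (2) equals $\mu|a|+|r|-\ell(r)$. If it does not, then $\mu>\lambda_0$ and $\rho=0$, so that (2) is greater than

$$\lambda_0|a|\ \ge\ \lambda_0|a|+|r'|-\ell(r')\ =\ |r|-\ell(r).$$

Hence the optimum is attained exactly at $\mu=0$, and every response uses only colour $c$. ∎

The construction starts from colours that consist of single points.

**Theorem 4.** *Let $p_1,\dots,p_s$ be rational points of the open quadrant at mutual distance at least 1. For either type, a coloured hierarchy with $O(s)$ levels can be constructed in polynomial time in which $C_i=\{p_i\}$ for $i=1,\dots,s$ and all other points have colour 0.*

**Proof.** *Bottleneck type.* Start with one level having columns $e_1,e_2,e_3$, of colour 0 and time 0. Apply (1) to each $p_i$ and the unused colour $i$.

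*Linear type.* Represent $p_i$ by a vector with third coordinate 1. Put $p_i'=p_i+e_2/2$ and

$$Z=\{e_1,e_2,e_3,p_1,p_1',\dots,p_s,p_s'\}.$$

These points are distinct, and none lies strictly between $p_i$ and $p_i'$. The lowest level has a variable for each column in $Z$. It also has a *penalty variable* with column $z+z'$ for every pair of distinct $z,z'\in Z$ other than $\{e_1,e_3\}$. It minimizes $\sum\nu(a_j)x_j$, where

$$\nu(r)=(r_1^2+r_2^2+r_3^2)/|r|.$$

The function $\nu$ is positively homogeneous, and it is strictly convex on $|r|=1$. Hence $\nu(r+r')\le\nu(r)+\nu(r')$, with strict inequality unless $r$ and $r'$ are parallel.

Let $\Omega$ be the union of the cone generated by $e_1,e_3$ and the rays through the points of $Z$. Then a response without penalty variables exists exactly when $r\in\Omega$, and there is only one such response. Indeed, no response uses both $z$ and $z'$ when $z+z'$ is a penalty column, since that column is cheaper. A response without penalties thus uses either one column of $Z$, or $e_1$ and $e_3$ only. Conversely, if $r$ is a multiple of $z\in Z$, the column $z$ alone attains the lower bound $\nu(r)$. If $r_2=0$, only $e_1$ and $e_3$ can be used at all.

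Add a mover with column $e_2$ that minimizes the sum of the penalty variables, and a supervisor that minimizes $2\mu+\lambda$. The set $\Omega$ is closed and contains $r-r_2e_2$. So the unique response has $\mu=0$ and the least $\lambda$ with $r-\lambda e_2\in\Omega$. In other words, a finite point drops vertically until it meets a point of $Z$ or the horizontal axis. The variable of $p_i$ is positive exactly when $r\in[p_i,p_i')$. The variable of $p_i'$ equals $r_3$ if $r$ drops to $p_i'$, and is zero otherwise.

It remains to remove the open segments $(p_i,p_i')$. For $i=1,\dots,s$ in turn, add a mover with column $p_i$ that maximizes the variable of $p_i'$, and a supervisor that minimizes $2\mu+\lambda$. It is claimed that this pair carries the points of $(p_i,p_i')$ to $p_i'$ and has $\mu=\lambda=0$ elsewhere.

By induction, the earlier pairs do not affect the variable of $p_i'$. Subtracting a multiple of $p_i$ decreases $r_3$, and moves any point other than $p_i$ along a straight line away from $p_i$. Outside $(p_i,p_i')$ the mover therefore gains nothing by moving, and the supervisor obtains $\mu=\lambda=0$. If $r=\alpha p_i+\beta p_i'$ with $\alpha,\beta>0$, the mover's only optimal choice is $\lambda=\alpha$. The supervisor then pays $\alpha+\mu$ for $\mu<\alpha$, and at least $2\alpha$ otherwise, so it takes $\mu=0$. This proves the claim.

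The lowest-level variable of $p_i$ is now positive only at the point $p_i$, and there it is the only positive variable. Give it colour $i$, and give all remaining variables colour 0. ∎

## 4. THE NONEMPTINESS PROBLEM FOR SET CIRCUITS

Let $J=[0,1)$. A *set circuit* is a sequence of gates, each of which defines a subset of $J$. A gate is either a constant, namely $J$ or a rational singleton $\{\alpha\}\subset J$, or it applies one of the following operations to the sets $E,E'$ of earlier gates:

$$E\setminus E',\qquad E-E'=\{x-t: x\in E,\ t\in E',\ x\ge t\},$$

$$E*E'=\{xt: x\in E,\ t\in[0,\tfrac12]\setminus E'\}.$$

The last operation is permitted only when $0\notin E$. The set of the last gate is the *output*. The problem of this section is:

$$\text{Decide whether the output of a set circuit is nonempty.} \tag{P2}$$

Unions and intersections are obtained from $\setminus$ and $J$. For $E,E'\subset[0,\frac13]$, the set of sums is

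$$E+E'=\{\tfrac34\}-\big((\{\tfrac34\}-E)-E'\big).$$

If a singleton $\{\alpha\}$ with $0<\alpha\le\frac12$ has been computed, then

$$\alpha E=\big((E\setminus\{0\})*(J\setminus\{\alpha\})\big)\cup(E\cap\{0\}).$$

Each of these derived operations costs a bounded number of gates.

**Theorem 5.** *Fix a deterministic one-tape Turing machine $M$. Let $w$ be a word, $q$ and $K$ positive integers, and $T$ a power of two. Suppose that, for all $u_1,\dots,u_q\in\{0,1\}^K$, the word $w\#u_1\cdots u_q$ fits into cells $1,\dots,T-2$, and that $M$ halts on it in fewer than $T$ steps without leaving these cells. Then a set circuit with $O(|w|+q+\log T)$ gates can be constructed, in time polynomial in this bound, whose output is nonempty if and only if*

$$\exists u_1\,\forall u_2\,\exists u_3\cdots:\ M\text{ accepts }w\#u_1\cdots u_q. \tag{3}$$

*Its constants come from a finite set depending only on $M$. If one further constant with $\Theta(|w|)$ bits is allowed, $O(q+\log T)$ gates suffice.*

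**Proof.** Let $\Gamma=\{1,\dots,g\}$ be the alphabet of configurations, consisting of the tape symbols and the pairs of a state and a tape symbol. Let a halted configuration repeat. Write cells $0,\dots,T-1$ of the first $T$ configurations one after another, as a string $\sigma_0\cdots\sigma_{T^2-1}$. The two end cells of each configuration are blank. Hence the local rule $f$ of $M$ gives

$$\sigma_{j+T+1}=f(\sigma_j,\sigma_{j+1},\sigma_{j+2}) \tag{4}$$

throughout the string, and (4) determines the string from $\sigma_0,\dots,\sigma_T$. The machine accepts if and only if no symbol containing the rejecting state occurs.

Put $\eta=4^{-g}$. Identify a finite set $U$ of pairs $(j,\gamma)$, where $j\ge0$ is a position and $\gamma\in\Gamma$, with the number

$$\sum_{(j,\gamma)\in U}\eta^j4^{-\gamma}\in[0,\tfrac13].$$

A string is the set of its pairs $(j,\sigma_j)$. Multiplication by $\eta^d$ shifts a set by $d$ positions. No carry occurs in base 4 when two such numbers are added. Consequently

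$$U+U'=U''\ \text{ if and only if }\ U''\text{ is the disjoint union of }U\text{ and }U'. \tag{5}$$

For a family $E$ of sets supported at position 0, let $E^{[d]}$ be the family of sets supported at positions $0,\dots,d-1$ that have a shifted member of $E$ at each of them. Since

$$\{\eta^{d+d'}\}=\eta^d\{\eta^{d'}\},\qquad E^{[d+d']}=E^{[d]}+\eta^dE^{[d']},$$

both $\{\eta^d\}$ and $E^{[d]}$ are computed with $O(1+\log d)$ gates.

Define the following families.

- $B_0$ contains only the string formed by a blank, $w$ and $\#$, starting at position 0.
- For $1\le i\le q$, $B_i$ consists of all ways of filling the $K$ positions of $u_i$ with bits.
- $B_{q+1}$ consists of all ways of filling the remaining positions with blanks up to position $T$, and with arbitrary symbols from $T+1$ to $T^2-1$.
- $Z_i=B_0+\dots+B_i$.

The family $B_0$ takes $O(|w|)$ gates, or a single constant with $\Theta(|w|)$ bits. The others take $O(q+\log T)$ gates in all, because $B_{i+1}=\eta^KB_i$ for $1\le i<q$.

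Let $\Pi_0$ be the finite family of forbidden patterns. These are the sets of four pairs, one at each of the positions $0,1,2,T+1$, that violate (4), and the single pairs at position 0 that contain the rejecting state. The recursion $\Pi_{i+1}=\Pi_i\cup\eta^{2^i}\Pi_i$ yields, with $O(\log T)$ gates, the family $\Pi$ of all their shifts by fewer than $T^2$ positions.

Let $\Theta$ be the family of all sets supported at positions below $T^2$. It is of the form $E^{[T^2]}$. By (5), a string of $Z_{q+1}$ belongs to $\Pi+\Theta$ exactly when it contains a forbidden pattern. Therefore

$$W_{q+1}=Z_{q+1}\setminus(\Pi+\Theta)$$

is the family of accepting computations on the words $w\#u_1\cdots u_q$.

Regard block $q+1$ as existential, and for $i=q+1,\dots,1$ put

$$W_{i-1}=\begin{cases}Z_{i-1}\cap(W_i-B_i)&\text{if block }i\text{ is existential},\\ Z_{i-1}\setminus\big((Z_i\setminus W_i)-B_i\big)&\text{if block }i\text{ is universal}.\end{cases}$$

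A prefix in $Z_{i-1}$ lies in $W_{i-1}$ exactly when some, respectively every, extension of it by a member of $B_i$ lies in $W_i$. Hence $W_0$ is nonempty if and only if (3) holds. ∎

It is shown next that shadows in the plane can evaluate any set circuit.

**Notations**

A *screen* is a point $p$, a half-open segment $[p,v)$, or a triangle with vertices $p,v,v'$ from which the side $[v,v']$ has been removed. The point $p$ is its *apex*.

A *scene* is a sequence of screens $P_1,\dots,P_s$ together with points $f_1,\dots,f_s$, called their *foci*. The *dark part* $D_i$ and the *beam* $L_i$ of the $i$th screen are defined in order by

$$D_i=P_i\setminus(L_1\cup\dots\cup L_{i-1}),\qquad L_i=D_i+\mathbb R_+f_i .$$

Thus every point of a screen that is not lit by an earlier beam emits towards the focus. Screens do not stop beams.

**Theorem 6.** *From a set circuit with $G-1$ gates one can construct in polynomial time a scene with $s\le4G$ screens and a point $b$, such that $b\in L_s$ if and only if the output is nonempty. The screens lie in the open quadrant at mutual distance at least 1. If a focus $f_i$ is finite, it lies in an earlier beam, and $P_i$ is a segment whose closure does not contain it.*

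**Proof.** The screens are ordered gate by gate. Those of gate $i$ are described in local coordinates $(x,y)$ with origin at $(40Gi,\,10i)$. The last screen of each gate lies in $J\times J$ and emits in the direction $(1,0)$. It will be shown by induction that

$$\text{the heights }y\text{ of the dark points of the last screen form the set defined by the gate.} \tag{6}$$

Throughout, the parameter $t$ runs over $J$. A constant gate has one screen, which is the point $(0,\alpha)$ or the segment $(0,t)$.

Now let a gate have arguments $E$ and $E'$, and let the origins of their gates be at local heights $h$ and $h'$. Then $-10G\le h,h'\le-10$. The gate's screens are, in order, a first tap, a second tap, possibly a relay, and a last screen. The first tap is always the segment $(t,h+t)$, emitting in the direction $(0,1)$. The others are as follows.

| Gate | Second tap | Relay | Last screen |
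|---|---|---|---|
| $E\setminus E'$ | $(t-4,\ h'+t)$, direction $(0,1)$ | $(t-4,\ t-2)$, direction $(2,1)$ | $0\le y=x<1$ |
| $E-E'$ | $(h'+2t,\ h'+t)$, direction $(1,1)$ | none | $0\le y\le x<1$ |
| $E*E'$ | $(h'/2+3-t,\ h'+t)$, direction $(1,2)$ | $(3,\ 3t)$, focus at the point $(0,0)$ | $0\le 2y\le x<1$ |

Finally, append a device numbered $G$. It consists of a first tap on the output gate, followed by the screen $(t,0)$ emitting in the direction $(1,0)$. Let $b$ be its local point $(2,0)$.

Consider first the interaction between different gates. All screens have local abscissae in $[-10G,3]$ and true heights in $[8,10G+3]$. A beam that is not horizontal either stays within $0\le x\le3$, or is vertical, or rises with slope at least $\frac12$. Up to height $10G+3$ it has local abscissa at most $20G+9<30G$, so it meets no screen of a later gate. The horizontal beam of gate $i$ lies at true heights in $[10i,10i+1)$, and the only later screens at these heights are the taps on gate $i$.

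In particular, (6) holds for constant gates. For any other gate, the induction hypothesis shows that the first tap is dark at $t$ exactly when $t\notin E$, and the second tap exactly when $t\notin E'$.

Within a gate, the beam of the first tap lies in the strip $0\le x<1$, and the only later screen in this strip is the last one. A point $(x,y)$ of the last screen escapes this beam exactly when $x\in E$. The other beams act as follows.

*Gate $E\setminus E'$.* The beam of the second tap lies in $-4\le x<-3$. It leaves the relay dark at $t$ exactly when $t\in E'$. The ray from that point of the relay meets the last screen only at $(t,t)$. Hence $(t,t)$ is dark exactly when $t\in E\setminus E'$.

*Gate $E-E'$.* The ray from the point $t$ of the second tap lies on the line $x-y=t$. A point of the last screen is therefore dark exactly when $x\in E$ and $x-y\in E'$. The heights of these points form $E-E'$.

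*Gate $E*E'$.* The ray from the point $t$ of the second tap lies on the line $y-2x=3t-6$. It misses the last screen, on which $y-2x>-2$, and meets the relay at $(3,3t)$. So the relay is dark at $t$ exactly when $t\in E'$, and it then lights the points $(x,tx)$ with $0<x\le3$. The focus $(0,0)$ is lit by the first tap, since $0\notin E$. The dark points of the last screen are thus the points $(x,xt)$ with $x\in E$ and $t\in[0,\frac12]\setminus E'$.

This proves (6). The dark part of the final screen consists of the points $(t,0)$ with $t$ in the output, so its beam contains $b$ exactly when the output is nonempty. The assertions about distances and foci can be read from the coordinates above. ∎

## 5. ALGORITHM TO REDUCE (P2) TO (P1)

The following algorithm applies to either type.

**Step 1.** Construct the scene and the point $b$ of Theorem 6.

**Step 2.** Apply Theorem 4 to the apexes of the screens.

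**Step 3.** For each $i$, apply Theorem 3 to colour $i$ and each remaining vertex of $P_i$ in turn.

**Step 4.** For $i=1,\dots,s$, apply Theorem 3 to colour $i$ and the focus $f_i$. If $i<s$, rename colour $i$ as 0 before proceeding.

**Step 5.** Take $b$ as the right-hand side. Add a leader with one variable, of column $b$ and colour 0. In the leader's objective, give the variables of colour $s$ the coefficient 0. Give each variable of colour 0 the time 1 in the bottleneck type, and the cost $|a_j|/|b|$ in the linear type.

**Theorem 7.** *For a circuit with $G-1$ gates, the algorithm produces in polynomial time an instance of (P1) with three equations and $O(G)$ levels. Its optimal value is 0 if the output of the circuit is nonempty, and 1 otherwise. If the constants of the circuit have bounded length, all numbers in the instance have $O(\log G)$ bits.*

**Proof.** In Step 3 the set $C_i$ grows inside $P_i$ and ends equal to $P_i$. The vertices used belong to no screen, so they have colour 0, as Theorem 3 requires.

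In Step 4, induction on $i$ shows that just before round $i$

$$C_j=P_j\setminus(L_1\cup\dots\cup L_{i-1})\quad\text{for all }j\ge i,$$

and that every other point has colour 0. In particular $C_i=D_i$. The focus $f_i$ has colour 0, because it is at infinity or in an earlier beam. After the last round $C_s=L_s$.

The forms $\ell$ required by Theorem 3 can be written down without knowing the dark parts. Let $\kappa=O(G^2)$ be an integer bounding $x+y+1$ on all screens, in true coordinates. If $a$ is at infinity, take $\ell(r)=\kappa r_3$. If $a$ is finite, the colour class lies in a known closed segment, possibly a single point, that does not contain $a$. Choose an affine function that vanishes at $a$ and is at least 1 on the segment, homogenize it, and multiply by $\kappa$.

Up to translation, only finitely many such pairs of a point and a segment occur. Every number in the instance is therefore obtained from $\kappa$ and the coordinates of the scene by a bounded number of arithmetic operations. This gives the bounds on time and on the lengths of the numbers. Each screen accounts for a bounded number of levels. The columns are nonzero, nonnegative and include $e_1,e_2,e_3$, so $S$ is regular.

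The leader can only replace $b$ by a multiple of $b$. If $b\in L_s$, the leader obtains the value 0 by leaving its variable at zero. Otherwise every feasible solution uses only colour 0 and has value 1. Theorem 6 completes the proof. ∎

The main result now follows.

**Theorem 8.** *Let the number of levels be part of the input. For the bottleneck type and for the linear type, the decision version of (P1) with three equations is* AEXP(poly)*-complete. It remains so under all of the following restrictions together:*

1. *the constraint data are nonnegative, and all numbers have $O(\log n)$ bits;*
2. *every level except the lowest controls one variable;*
3. *every level has an optimal response to every feasible residual;*
4. *the optimal value is 0 or 1, and in the bottleneck type all times are 0, 1 or 2.*

**Proof.** Membership is Theorem 1.

Let $\mathcal L$ belong to AEXP(poly). There is a polynomial $q=q(|w|)\ge|w|$ such that $\mathcal L$ is decided by an alternating machine with binary choices, in at most $K=2^q$ steps and at most $q$ alternating phases, the first being existential. Let $u_i$ list the choices made in phase $i$. Let $M$ be a deterministic one-tape machine that simulates the alternating machine with these choices, in time polynomial in the length of $w\#u_1\cdots u_q$, without moving to the left of its input. Then $w\in\mathcal L$ is equivalent to (3), and Theorem 5 applies with $\log T=O(q)$.

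Theorems 5 and 7 together give a polynomial-time reduction of $\mathcal L$ to (P1). The four restrictions hold by construction. ∎

The next consequences use the nondeterministic time hierarchy theorem [14], in the forms $\mathrm{NTIME}(2^{|w|})\subsetneq\mathrm{NTIME}(4^{|w|})$ and $\mathrm{NP}\subsetneq\mathrm{NTIME}(2^{\log^2|w|})$.

**Theorem 9.** *Consider the decision version of (P1) with three equations, of either type.*

(a) *There is an $\varepsilon>0$ such that no deterministic or nondeterministic algorithm solves it in time $O(2^{\varepsilon k+N^{\varepsilon}})$.*

(b) *If numbers of any length are allowed, it is NP-hard on instances with $O(\log N)$ levels, and it is not in NP on instances with $O(\log^2N)$ levels.*

**Proof.** A language accepted in nondeterministic time $\tau\ge|w|$ has the form (3) with $q=1$ and $\log T=O(\log\tau)$.

(a) Take a language in $\mathrm{NTIME}(4^{|w|})$ but not in $\mathrm{NTIME}(2^{|w|})$. The reduction gives $k=O(|w|)$ and $N=|w|^{O(1)}$. For small $\varepsilon$, the supposed algorithm would accept this language in time $O(2^{|w|})$, which is impossible.

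(b) Use the last assertion of Theorem 5. Then $k=O(\log\tau)$, and the long constant makes $N=\Omega(|w|)$. Apply this to an NP-complete language, and to a language in $\mathrm{NTIME}(2^{\log^2|w|})$ outside NP. ∎

## 6. CONCLUDING REMARKS

(i) By the relativized time hierarchy theorem, $\mathrm{P}^{\mathrm{NP}}$ is properly contained in $\mathrm{EXP}^{\mathrm{NP}}$, which is contained in AEXP(poly). Theorems 2 and 8 thus show, without any hypothesis, that the bottleneck problem with three equations has no polynomial-time reduction to the one with two.

(ii) The method of [11] has two ingredients: an extreme point can be tested for feasibility by one linear program, and some extreme point is optimal. With many levels both fail. In the bottleneck instances above, $b$ lies in the closure of no screen, is not a focus, and belongs to no beam except possibly the last. By (1), the extreme point that uses only the three lowest-level columns is therefore feasible exactly when $b\notin L_s$. Since AEXP(poly) is closed under complement, testing this single extreme point is AEXP(poly)-hard. The failure of the second ingredient is shown in the example below.

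(iii) The exact complexity with two equations is not determined here, and Theorem 2 does not cover the linear type. The construction relies on optimistic tie-breaking, and nothing is claimed for the pessimistic convention.

**Example.** Start with the constant $\{\frac12\}$ and apply the operation $\{\alpha\}\mapsto\alpha\{\alpha\}$ a total of $d$ times. The circuit has $O(d)$ gates, and its output is $\{2^{-2^d}\}$. For either type, the algorithm of Section 5 gives an instance with three equations, $O(d)$ levels and numbers of $O(\log d)$ bits, whose optimal value is 0.

The final screen has one dark point, with local coordinates $(2^{-2^d},0)$. In every optimal solution, the mover that casts the last beam carries $b=(2,0)$ to this point. Its variable is therefore

$$\lambda=2-2^{-2^d},$$

which has more than $2^d$ binary digits. By Cramer's rule, every coordinate of an extreme point of $S$ has $O(\log d)$ bits. For large $d$, no optimal solution is an extreme point.

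## REFERENCES

[1] BEN-AYED, O. AND BLAIR, C.E. (1990), Computational difficulties of bilevel linear programming, **Operations Research**, 38, 556-560.

[2] BERMAN, L. (1980), The complexity of logical theories, **Theoretical Computer Science**, 11, 71-77.

[3] BIALAS, W.F. AND KARWAN, M.H. (1982), On two-level optimization, **IEEE Trans. Automatic Control**, AC-27, 211-214.

[4] BUCHHEIM, C. (2023), Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulation, **Operations Research Letters**, 51, 618-622.

[5] CANDLER, W. AND TOWNSLEY, R. (1982), A linear two-level programming problem, **Computers and Operations Research**, 9, 59-76.

[6] FERRANTE, J. AND RACKOFF, C. (1975), A decision procedure for the first order theory of real addition with order, **SIAM Journal on Computing**, 4, 69-76.

[7] FISCHER, M.J. AND RABIN, M.O. (1974), Super-exponential complexity of Presburger arithmetic, **SIAM-AMS Proceedings**, 7, 27-41.

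[8] GOODMAN, J.E., POLLACK, R. AND STURMFELS, B. (1989), Coordinate representation of order types requires exponential storage, **Proc. 21st ACM Symposium on Theory of Computing**, 405-410.

[9] HAMMER, P.L. (1969), Time-minimizing transportation problems, **Nav. Res. Log. Quart.**, 16, 345-357.

[10] JEROSLOW, R.G. (1985), The polynomial hierarchy and a simple model for competitive analysis, **Mathematical Programming**, 32, 146-164.

[11] MATHUR, K. AND PURI, M.C. (1994), A bilevel linear programming problem with bottleneck objectives, **Opsearch**, 31 (3).

[12] McKENZIE, P. AND WAGNER, K.W. (2007), The complexity of membership problems for circuits over sets of natural numbers, **Computational Complexity**, 16, 211-244.

[13] REIF, J.H., TYGAR, J.D. AND YOSHIDA, A. (1994), Computability and complexity of ray tracing, **Discrete and Computational Geometry**, 11, 265-287.

[14] SEIFERAS, J.I., FISCHER, M.J. AND MEYER, A.R. (1978), Separating nondeterministic time complexity classes, **Journal of the ACM**, 25, 146-167.

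[15] SUGISHITA, N. AND CARVALHO, M. (2025), Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.

[16] SUGISHITA, N. AND CARVALHO, M. (2026), Decision problems in multilevel linear programming, arXiv:2605.04929.
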